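# The Law of Large Graphs for Hereditary Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A population of networks on a common vertex set, such as the connectomes of a group of subjects, is usually summarized by its mean graph. With few graphs, the entry-wise average is noisy. Tang et al. (2016) [19] proposed to replace it by a low-rank approximation. For a fixed stochastic blockmodel on $N$ vertices, they found that this multiplies the error by a factor of order $1/N$, so that vertices can stand in for subjects. They also saw gains on brain graphs, which are not blockmodels. This raises two questions. For which models does such a law of large graphs hold? And how much does low-rank smoothing lose against an estimator designed for the true model?

These questions have been studied one model at a time. Chatterjee (2015) [4] and Xu (2018) [21] bound the error of spectral estimators for many models. Gao et al. (2015) [9] find the minimax rates for blockmodels and Hölder graphons. Chen and Lei (2024) [6] show that spectral estimators are minimax up to logarithms when eigenvalue decay is assumed.

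We treat all *hereditary* models at once, that is, all families of mean graphs closed under relabeling and deleting vertices. No rank, smoothness or latent position assumption is made. As in [19], the edges are independent, the vertex correspondence is known, and the number $M$ of graphs is fixed while $N\to\infty$. We prove the following.

- **Sparse graphs.** Suppose that the edge probabilities are scaled by $\theta\to0$, with $N\theta\ge\log N$. Then truncating the eigen-decomposition of the average attains the limiting normalized minimax risk, with the exact constant, on every hereditary model. The limit is given by a formula of Erdős–Stone type.
- **Dense graphs.** For $M\ge4$, one polynomial-time estimator attains the limiting minimax risk of every hereditary model within a factor $1+O(M2^{-M})$. The factor cannot be $1$ for any $M$.
- **When the law holds.** For sparse graphs, and for dense graphs with $M\ge2$, we characterize the hereditary models whose minimax risk tends to zero.
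- **The value of knowing the model.** For dense graphs with $M\ge4$, our estimator on $N$ vertices matches an oracle that knows the mean graph but sees only $(1-\varepsilon)\log N/\kappa_M$ unnamed vertices. This holds for every mean graph, up to the same factor and an additive $o(1)$. Here $\kappa_M$ is the Shannon capacity of an edge count. The statement fails for every estimator at $(1+\varepsilon)\log N/\kappa_M$.

The closest earlier results concern counting rather than estimation. Bollobás and Thomason (1997) [3], Hatami et al. (2018) [11] and Falgas-Ravry et al. (2019) [8] express the size of a hereditary family through an extremal entropy, and our formula is a statistical counterpart of theirs. Alon et al. (2007) [2] and Lovász and Szegedy (2010) [16] show that binary graphs which omit a bipartite pattern are nearly block constant.

Competing with oracle rules goes back to Robbins (1951) [18], and Weissman et al. (2005) [20] compete with sliding-window rules for sequences. We also borrow partitioning by random vertices from Ishigami (2009) [12], and channel simulation by rejection sampling from Harsha et al. (2010) [10]. Chen and Lei (2025) [5] give an approximately unbiased risk estimate for binomial counts. We construct one whose bias is a small fraction of the risk itself, for every rule and every parameter.

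## 2 Model

We observe independent undirected graphs $A^{(1)},\dots,A^{(M)}$ on $N$ labeled vertices, without self-loops. Edges are independent, with probabilities $P_{ij}=\theta Q_{ij}$. The *pattern* $Q$ is symmetric and hollow, with entries in $[0,1]$. The graphs are *sparse* if $\theta=\theta_N\to0$, and *dense* if $\theta=1$.

Let $\bar A$ be the average of the graphs and $Y=M\bar A$ the matrix of edge counts. We write $\operatorname{avg}$ for the average over pairs $i\ne j$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $C$ are absolute, and constants $C_M$ depend only on $M$.

### 2.1 Entry-Wise Rules

For $m\ge0$, a *rule* is a map $\delta:\{0,\dots,m\}\to[0,1]$. Let $E_q$ denote expectation over $y\sim\mathrm{Bin}(m,q)$. The risk of a rule, the minimax risk of a closed set $S\subset[0,1]$, and the Bayes risk of a prior $G$ are

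$$r_m(\delta,q)=E_q(\delta(y)-q)^2,\qquad r_m(S)=\min_\delta\max_{q\in S}r_m(\delta,q),\qquad b_m(G)=\min_\delta\int r_m(\delta,q)\,dG(q).$$

By the minimax theorem, $r_m(S)$ is the maximum of $b_m(G)$ over priors on $S$. The case $m=0$ is estimation without data, and $r_0(S)=(\operatorname{diam}S)^2/4$.

The capacity of an edge count [7] is

$$\kappa_M=\max_G I(q;y)=\min_\nu\max_q \mathrm{KL}(\mathrm{Bin}(M,q)\,\|\,\nu).$$

### 2.2 Hereditary Models

A *hereditary model* $\mathcal H$ consists of a nonempty closed set $\mathcal H_N$ of patterns for each $N$, such that relabeling or deleting vertices of a member gives a member. Closedness is no restriction, since risks are continuous in $Q$.

Examples are blockmodels with at most $K$ blocks, random dot product graphs of bounded dimension, and latent position graphs with a link function from any given family. So is any model defined by constraints on small subgraphs.

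### 2.3 Blockmodels Inside a Hereditary Model

A *template* is a symmetric $K\times K$ array of nonempty closed sets $S_{st}\subset[0,1]$. A pattern *fits* the template if there are block labels $\tau_i$ with $Q_{ij}\in S_{\tau_i\tau_j}$ for all $i\ne j$. Thus a template is a blockmodel in which each edge probability varies freely within a set. A model *contains* the template if it contains every pattern that fits it. Define

$$V_m(\mathcal H)=\sup\sum_{s,t}\rho_s\rho_t\,r_m(S_{st}), \tag{1}$$

where the supremum is over all templates contained in $\mathcal H$ and all block proportion vectors $\rho$.

We say that $\mathcal H$ *shatters* two distinct numbers if both lie in the same set $S_{st}$ of a template that it contains.

### 2.4 Estimators $\hat P_d$ and $\tilde P_d$

The estimator $\hat P_d$ keeps the $d$ eigenvalues of $\bar A$ that are largest in absolute value. It is the estimator of [19], except that negative eigenvalues are allowed and the diagonal is not augmented.

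The estimator $\tilde P_d$ is for dense graphs. It fits one matrix $\Delta^y$ of small nuclear norm for each possible count $y$, and reports $\Delta^{Y_{ij}}_{ij}$. Section 5.1 gives the details. Neither estimator uses $\mathcal H$.

### 2.5 Performance Evaluation: Minimax and Oracle Risk

For an estimator $\check P$, put

$$\mathrm{MSE}(\check P,Q)=\theta^{-2}E\operatorname{avg}(\check P_{ij}-P_{ij})^2,\qquad R_N(\mathcal H)=\inf_{\check P}\max_{Q\in\mathcal H_N}\mathrm{MSE}(\check P,Q).$$

The infimum allows knowledge of $\mathcal H$ and $\theta$, and unlimited computation.

We also use a benchmark attached to a single pattern. Draw $n$ distinct vertices of $Q$ in uniformly random order, and observe the $M$ graphs induced on them. An oracle knows $Q$ but is not told which vertices were drawn. Let $O_n(Q)$ be its smallest expected MSE for the induced pattern. This is a Bayes risk, so

$$O_n(Q)\le R_n(\mathcal H)\quad\text{for every hereditary model }\mathcal H\text{ containing }Q. \tag{2}$$

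Both sides of (2) use the same $M$ and $\theta$.

## 3 Results

### 3.1 Theoretical Results

**Theorem 3.1 (Sparse graphs).** *Fix $M\ge1$. Let $\theta\to0$ with $N\theta\ge\log N$, and let $d\to\infty$ with $d=o(N\theta)$.*

*(a) For every hereditary model $\mathcal H$,*

$$\lim_{N\to\infty}\max_{Q\in\mathcal H_N}\mathrm{MSE}(\hat P_d,Q)=\lim_{N\to\infty}R_N(\mathcal H)=V_0(\mathcal H).$$

*(b) Fix $\varepsilon\in(0,1)$ and let $n=\lfloor(1-\varepsilon)e\log d/(M\theta)\rfloor$. Uniformly over all patterns on $N$ vertices,*

$$\mathrm{MSE}(\hat P_d,Q)\le O_n(Q)+o(1).$$

**Theorem 3.2 (Dense graphs).** *Fix $M\ge4$ and $\theta=1$, and let $d\to\infty$ with $d=o(N)$. There is a number $\alpha_M\le CM2^{-M}$ with the following properties.*

*(a) For every hereditary model $\mathcal H$, we have $R_N(\mathcal H)\ge V_M(\mathcal H)$ for all $N\ge2$, and*

$$\limsup_{N\to\infty}\max_{Q\in\mathcal H_N}\mathrm{MSE}(\tilde P_d,Q)\le(1+\alpha_M)V_M(\mathcal H).$$

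*(b) Fix $\varepsilon\in(0,1)$ and let $n=\lfloor(1-\varepsilon)\log d/\kappa_M\rfloor$. Uniformly over all patterns on $N$ vertices,*

$$\mathrm{MSE}(\tilde P_d,Q)\le(1+\alpha_M)O_n(Q)+o(1).$$

With $d=\lfloor N/\log N\rfloor$, part (b) reaches $n=(1-\varepsilon-o(1))\log N/\kappa_M$. The next theorem shows that this threshold is sharp, and that $\alpha_M$ cannot be zero.

**Theorem 3.3 (Limits for dense graphs).** *Fix $M\ge1$ and $\theta=1$.*

*(a) Let $r^*=1/(4(1+\sqrt M)^2)$. There are two hereditary models whose minimax risks are constants strictly below $r^*$, such that for every $N\ge2$, every estimator has worst-case MSE at least $r^*$ on one of them. For $M=1$ both minimax risks are zero.*

*(b) Fix $\varepsilon>0$ and let $n=\lceil(1+\varepsilon)\log N/\kappa_M\rceil$. For every sequence of estimators, there are patterns $Q_N$ with $O_n(Q_N)\to0$ on which its MSE stays bounded away from zero.*

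*(c) Let $n\le N$ and $n/\log N\to\infty$. For every sequence of estimators, there are hereditary models $\mathcal H^{(N)}$ with $R_n(\mathcal H^{(N)})\to0$ on which its worst-case MSE at size $N$ stays bounded away from zero.*

We can now say when the law of large graphs holds.

**Corollary 3.4.** *Let $\mathcal H$ be hereditary, and let $d\to\infty$ with $d=o(N\theta)$.*

*(a) Suppose that the graphs are sparse with $N\theta\ge\log N$, or that they are dense and all entries in $\mathcal H$ are bounded away from $1$. Then $R_N(\mathcal H)\to0$ if and only if $\mathcal H$ shatters no pair. In that case the worst-case MSE of $\hat P_d$ tends to zero.*

*(b) Suppose that the graphs are dense and $M\ge2$. Then $R_N(\mathcal H)\to0$ if and only if $\mathcal H$ shatters no pair other than $\{0,1\}$. In that case the worst-case MSE of $\tilde P_d$ tends to zero.*

The upper bounds come from four lemmas. Define the *block oracle risk*

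$$\beta_{m,K}(Q)=\min\operatorname{avg}\,r_m(\delta_{\tau_i\tau_j},Q_{ij}),$$

where the minimum is over labelings $\tau:[N]\to[K]$ and rules $\delta_{st}=\delta_{ts}$. Let $\beta^{\rm aff}_{m,K}$ be the same minimum over rules that are affine in $y$.

**Lemma 3.5.** *For every hereditary $\mathcal H$, every $m\ge0$ and every $d=d_N\to\infty$,*

$$\limsup_{N\to\infty}\max_{Q\in\mathcal H_N}\beta_{m,d}(Q)\le V_m(\mathcal H).$$

*If $V_m(\mathcal H)=0$, the same holds for $\beta^{\rm aff}_{m,d}$.*

**Lemma 3.6.** *Take $m=0$ in the setting of Theorem 3.1(b), or $m=M$ in that of Theorem 3.2(b). Then $\beta_{m,d}(Q)\le O_n(Q)+o(1)$, uniformly in $Q$.*

**Lemma 3.7.** *For $M\ge4$ there are $\alpha_M\le CM2^{-M}$ and $L_M\ge1$ such that every rule $\delta$ admits a function $u:\{0,\dots,M\}\to[-L_M,L_M]$ with*

$$r_M(\delta,q)\le E_q\,u(y)\le(1+\alpha_M)\,r_M(\delta,q)\qquad\text{for all }q\in[0,1].$$

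*For affine rules this holds for every $M\ge2$, with $0$ in place of $\alpha_M$.*

**Lemma 3.8.** *Let $Q$ be any pattern and $1\le d\le N$.*

*(a) If $N\theta\ge\log N$, then $\mathrm{MSE}(\hat P_d,Q)^{1/2}\le\beta_{0,d}(Q)^{1/2}+C\sqrt{d/(N\theta)}$.*

*(b) If $\theta=1$ and $M\ge4$, then $\mathrm{MSE}(\tilde P_d,Q)\le(1+\alpha_M)\beta_{M,d}(Q)+C_M\sqrt{d/N}$.*

*(c) If $\theta=1$ and $M\ge2$, then $\mathrm{MSE}(\tilde P_d,Q)\le\beta^{\rm aff}_{M,d}(Q)+C_M\sqrt{d/N}$.*

### 3.2 Examples

**Models with few degrees of freedom.** A shattered pair produces $2^{\lfloor N^2/4\rfloor}$ members of $\mathcal H_N$ that are uniformly separated in the maximum norm. So $V_0(\mathcal H)=0$ whenever $\mathcal H_N$ can be covered by $e^{o(N^2)}$ balls of each fixed radius in that norm. This includes the off-diagonal parts of $[0,1]$-valued matrices of rank at most $k$, and hence blockmodels and random dot product graphs. By the Johnson–Lindenstrauss lemma, it also includes $Q_{ij}=\phi(x_i^Tx_j)$ for a fixed continuous $\phi$ and unit vectors of unrestricted dimension.

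**Misspecified low rank.** Let $\mathcal H$ contain all patterns within $\eta\le1/2$, entry by entry, of such a matrix of rank at most $k$, where $k\ge1$. By the same count, every set in a contained template has diameter at most $2\eta$. Every interval of length $2\eta$ in $[0,1]$ is a contained one-block template. So $V_0=\eta^2$, and $V_M$ is the largest minimax risk of such an interval.

**A forbidden motif.** Let $F$ be a graph with chromatic number $\chi\ge2$, and let $\mathcal H$ contain the patterns whose support has no copy of $F$. Then

$$V_m(\mathcal H)=\Big(1-\frac1{\chi-1}\Big)\frac1{4(1+\sqrt m)^2}.$$

The second factor is $r_m([0,1])$. In a contained template, the pairs with $S_{st}\neq\{0\}$ form a graph with no loop and no $\chi$-clique. The theorem of Motzkin and Straus [17] then gives the upper bound, and the complete $(\chi-1)$-partite template attains it. For $\chi\ge3$ this model is far from low rank, yet $\hat P_d$ is asymptotically minimax on its sparse version.

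## 4 Discussion

For sparse graphs, low-rank smoothing needs no low-rank model to justify it. On every hereditary model, its limiting worst-case error is the smallest possible. For dense graphs, an edge's own count is informative as well. Fitting one smooth matrix for each count recovers this information when $M\ge4$, up to a factor that is exponentially close to one in $M$.

These results are of first order. When the limit is zero they do not give the optimal rate, and Theorem 3.3(c) shows that no estimator can match the minimax risk uniformly over all models at the same size. We have not optimized $\alpha_M$. For dense graphs with $M=2$ or $3$ we prove consistency whenever it is possible, but no minimax ratio. We do not prove that the constant $e$ in Theorem 3.1(b) is sharp.

## 5 Methods

### 5.1 Algorithm: $\tilde P_d$

Let $\mathcal C$ be the set of pairs $(\delta,u)$, with $\delta$ a rule and $u\in\mathbb R^{M+1}$, such that $r_M(\delta,q)\le E_q\,u(y)$ for all $q\in[0,1]$. This set is closed and convex. For such a pair, $u(y)$ is a conservative estimate of the risk of $\delta$.

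**Algorithm 1**

1. **Input:** $A^{(1)},\dots,A^{(M)}$ with $M\ge2$, and a dimension $d$.
2. Calculate $Y=\sum_m A^{(m)}$.
3. Call symmetric matrices $\Delta^0,\dots,\Delta^M,U^0,\dots,U^M$ *feasible* if each has nuclear norm at most $L_MN\sqrt d$, and $(\Delta^{\cdot}_{ij},U^{\cdot}_{ij})\in\mathcal C$ for all $i\ne j$.
4. Find feasible matrices that minimize $\operatorname{avg}U^{Y_{ij}}_{ij}$ to within $1/N$.
5. **Output:** $(\tilde P_d)_{ij}=\Delta^{Y_{ij}}_{ij}$.

The objective is linear. The feasible set is convex and bounded, and it contains a ball of inverse polynomial radius about the point with all entries $1/2$. Separation requires only eigen-decompositions and the maximization of univariate polynomials of degree at most $M+1$. For fixed $M$, the ellipsoid method therefore runs in time polynomial in $N$.

### 5.2 Choosing Dimension

Every $d\to\infty$ with $d=o(N\theta)$ gives the same limiting guarantee. This agrees with the insensitivity to the embedding dimension reported in [19]. The choice $d=\lceil\sqrt{\log N}\rceil$ is valid at all the densities that we consider, and needs no knowledge of $\theta$. A larger $d$ competes with a stronger oracle in part (b) of the theorems.

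### 5.3 Outline for the Proofs

A template supports a prior with independent entries, and this gives the lower bound (1). Conversely, a graph limit of members of $\mathcal H$ yields templates contained in $\mathcal H$, which bounds the block oracle risk by (1).

For the uniform bounds, we compress what an oracle learns about a vertex into one of about $e^{n\kappa}$ messages, where $\kappa$ is the capacity per pair. These messages are the blocks.

Both estimators compete with every partition into $d$ blocks without searching for one. In the dense case there is an obstacle. The risk of a rule has degree $M+1$ in $q$, while only polynomials of degree at most $M$ have unbiased estimates. Lemma 3.7 removes the top degree at a small relative cost. Full proofs follow.

## 6 Appendix

### 6.1 Proof of Lemma 3.5

We use the compactness theorem for weighted graph limits [15, 1], in the following form. Every sequence of patterns $Q_N$ with $N\to\infty$ has a subsequence for which there are a symmetric measurable map $W$ from $[0,1]^2$ to the probability laws on $[0,1]$, and maps $\sigma_N:[0,1]\to[N]$ with fibers of measure $1/N$, such that the following hold.

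(i) For every polynomial $\phi$ and all measurable $I,J\subset[0,1]$,

$$\int_{I\times J}\phi\big((Q_N)_{\sigma_N(x)\sigma_N(x')}\big)\,dx\,dx'\to\int_{I\times J}\Big(\int\phi\,dW(x,x')\Big)dx\,dx'.$$

(ii) For each $n$, the pattern induced on $n$ random vertices converges in law. The limit is obtained by drawing independent uniform $x_1,\dots,x_n$ and then independent entries with laws $W(x_i,x_j)$.

Apply this to patterns $Q_N\in\mathcal H_N$ along which the upper limit is attained. Let $S(x,x')$ be the support of $W(x,x')$. Since $\mathcal H_n$ is closed, the limit in (ii) lies in $\mathcal H_n$ almost surely. The support of a product law is the product of the supports, so

$$\prod_{i<j}S(x_i,x_j)\subset\mathcal H_n\qquad\text{for almost every }(x_1,\dots,x_n). \tag{3}$$

**Step 1: the limit yields templates.** We claim that for almost every $(x_1,\dots,x_K)$ there are numbers $c_s$ such that $\mathcal H$ contains the template

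$$S_{st}=S(x_s,x_t)\quad(s\ne t),\qquad S_{ss}=\{c_s\}.$$

By Lebesgue's density theorem, we may assume that $W$ is approximately continuous, for the weak topology, at each $(x_s,x_t)$ with $s\neq t$.

Fix $n$. By Ramsey's theorem there is an $n'$ such that every pattern on $n'$ vertices has $n$ vertices whose mutual entries are within $1/n$ of a constant. For each $s$, draw a group of $n'$ independent uniform points from a short interval centered at $x_s$.

If a law is weakly close enough to $W(x_s,x_t)$, its support comes within $1/n$ of every point of $S_{st}$. As the intervals shrink, with probability tending to one this holds for all the laws $W(x,x')$ with $x$ in group $s$, $x'$ in group $t$ and $s\neq t$. Fix a draw for which it holds, and for which (3) holds with $Kn'$ points.

Choose the entries within each group arbitrarily from their supports. In group $s$, keep $n$ vertices whose entries are within $1/n$ of a constant $c_s(n)$. By (3), the entries between groups can still be chosen freely from their supports. Hence every pattern that fits the template with diagonal sets $\{c_s(n)\}$, using at most $n$ vertices per block, is within $1/n$ of a member of $\mathcal H$.

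Let $n\to\infty$ along a subsequence on which every $c_s(n)$ converges. Closedness gives the claim.

**Step 2: the Bayes risk of the limit.** With uniform $\rho$, Step 1 gives

$$V_m(\mathcal H)\ge K^{-2}\sum_{s\ne t}b_m(W(x_s,x_t))$$

almost everywhere. Integrating and letting $K\to\infty$ yields $\iint b_m(W)\le V_m(\mathcal H)$.

**Step 3: back to $Q_N$.** Let $\delta(x,x')$ be a measurable symmetric choice of Bayes rule for $W(x,x')$, such as the posterior mean. Split $[0,1]$ into $K$ equal intervals $I_s$, and let $\delta_{st}$ be the average of $\delta(x,x')$ over $I_s\times I_t$. These averages converge in $L^1$ as $K\to\infty$, and $r_m$ is Lipschitz in the rule. So, given $\varepsilon>0$, some $K$ satisfies

$$\sum_{s,t}\int_{I_s\times I_t}\Big(\int r_m(\delta_{st},\cdot)\,dW(x,x')\Big)dx\,dx'\le V_m(\mathcal H)+\varepsilon .$$

Independently for each vertex $i$, pick a uniform point of $\sigma_N^{-1}(i)$, and let $\tau_i$ index the interval containing it. By (i), the expectation of $\operatorname{avg}r_m(\delta_{\tau_i\tau_j},(Q_N)_{ij})$ converges to the left side. Since $d\ge K$ eventually, the first assertion follows.

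Suppose now that $V_m(\mathcal H)=0$, so that $b_m(W)=0$ almost everywhere. A prior with zero Bayes risk is either a point mass or, if $m\ge1$, supported on $\{0,1\}$. Indeed, a rule with zero risk at an interior point $q$ is identically $q$. We may therefore take each $\delta(x,x')$ to be constant or equal to $y/m$. Averages of these rules are affine. ∎

### 6.2 Proof of Lemma 3.6

Let $f_q=\mathrm{Bin}(M,\theta q)$, and write $r(\delta,q)$ for the risk of $\delta$ when $y\sim f_q$. Suppose that $\nu$ is a positive law on $\{0,\dots,M\}$ such that, for all $q$, the variable $\log(f_q(y)/\nu(y))$ has mean at most $\kappa$ and variance at most $v$ under $f_q$.

We claim that for every $\lambda>0$ there are a labeling with at most $4e^{n\kappa+3\lambda}$ blocks and symmetric rules such that

$$\operatorname{avg}r(\delta_{\tau_i\tau_j},Q_{ij})\le O_n(Q)+\frac{2n}N+\frac{2nv}{\lambda^2}+3e^{-\lambda}. \tag{4}$$

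Put $\zeta=nv/\lambda^2$. We may assume that $\zeta\le1/2$, since the left side is at most one.

**The oracle.** By exchangeability, $O_n(Q)$ is the risk of the posterior mean of the entry joining the first two sampled vertices. Call the other $n-2$ vertices *anchors*. Write this posterior mean as $g(y,c,c',w)\in[0,1]$, defined arbitrarily on impossible data. Here $y$ is the count on the pair, $c$ and $c'$ are the counts from its two endpoints to the anchors, and $w$ holds the counts among the anchors. Given the vertices, these four arguments are independent.

Draw the anchors and $w$ once. For each other vertex $i$, let $\mu_i$ be the law of its counts to the anchors, and let $\Lambda_i=d\mu_i/d\nu^{\otimes(n-2)}$. Put $\Gamma=e^{n\kappa+\lambda}$. Chebyshev's inequality gives $\mu_i(\Lambda_i>\Gamma)\le\zeta$.

**The blocks.** Draw $\lceil e^\lambda\rceil$ codebooks, each consisting of $\lceil\Gamma e^\lambda\rceil$ independent words from $\nu^{\otimes(n-2)}$. Each non-anchor vertex $i$ picks a codebook uniformly and reads it in order. Using its own coins, it accepts a word $c$ with probability

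$$\Lambda_i(c)\,1\{\Lambda_i(c)\le\Gamma\}/\Gamma .$$

It takes the first accepted word, or the first word of the book if none is accepted. Its block is the book and the position of this word. Anchors get arbitrary blocks. There are at most $4e^{n\kappa+3\lambda}$ blocks.

The probability of accepting nothing is at most $\exp(-e^\lambda/2)\le e^{-\lambda}$. An accepted word has the law $\mu_i$ conditioned on $\Lambda_i\le\Gamma$. So the word taken by $i$ has a law within $\zeta+e^{-\lambda}$ of $\mu_i$ in total variation. Given that two vertices use different books, their words are independent.

**The rules.** Let $c_s$ be the word of block $s$, and put $\delta_{st}(y)=g(y,c_s,c_t,w)$. A uniform pair $(i,j)$ meets the anchors with probability at most $2n/N$, and shares a book with probability at most $e^{-\lambda}$. Otherwise the vertices and the arguments of $g$ have the oracle's joint law, up to total variation $2(\zeta+e^{-\lambda})$.

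The loss is at most one, so (4) holds in expectation, and hence for some realization. Replacing $\delta_{st}$ by $(\delta_{st}+\delta_{ts})/2$ preserves (4), by convexity.

**The two regimes.** For dense graphs, take the minimizing $\nu$ in the definition of $\kappa_M$. It is positive, so we may take $\kappa=\kappa_M$ and $v\le C_M$.

For sparse graphs, take $\nu=\mathrm{Bin}(M,\theta/e)$. In one trial, the log likelihood ratio is $1+\log q$ with probability $\theta q$, and $\theta/e-\theta q+O(\theta^2)$ otherwise. Its mean is $\theta(q\log q+1/e)+O(\theta^2)$, and its second moment is $O(\theta)$. So we may take $\kappa=(1+O(\theta))M\theta/e$ and $v=O(M\theta)$.

In both cases, $n\kappa\le(1-\varepsilon+o(1))\log d$, $nv=O(\log d)$ and $n=o(N)$. Take $\lambda=(\varepsilon/4)\log d$. Then there are eventually at most $d$ blocks, and the remainder in (4) tends to zero. This proves the dense case.

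In the sparse case, $f_q(0)\ge1-M\theta$ gives $(\delta(0)-q)^2\le r(\delta,q)+M\theta$. So the constants $\delta_{st}(0)$ prove the bound for $\beta_{0,d}$. ∎

### 6.3 Proof of Lemma 3.7

Every polynomial in $q$ of degree at most $M$ equals $E_q\,u(y)$ for a unique $u$. Moreover, $\max|u|$ is at most $C_M$ times the maximum modulus of the polynomial on $[0,1]$. It therefore suffices to find the polynomial. An affine rule has quadratic risk, which settles that case.

Let $M\ge4$, $k=M+1$ and $r(q)=r_M(\delta,q)$. This nonzero polynomial has degree at most $k$, and its coefficient of $q^k$ is

$$a=-2\sum_y(-1)^{M-y}\binom My\delta(y),\qquad |a|\le2^M.$$

Put $q=\cos^2(\varphi/2)=(2+z+z^{-1})/4$, where $z=e^{i\varphi}$. By the Fejér–Riesz theorem, $r(q)=|h(z)|^2$ for a unique real polynomial $h(z)=h_0+\dots+h_kz^k$ with $h_0>0$ and no zero in the open unit disk. Comparing coefficients and applying Jensen's formula gives

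$$h_0h_k=a4^{-k},\qquad \log h_0=\frac1\pi\int_0^\pi\log\sqrt{r(q)}\,d\varphi. \tag{5}$$

**Lowering the degree.** We take one step of the Schur–Cohn recursion. Let $\gamma=h_k/h_0$ and

$$\tilde h(z)=h(z)-\gamma z^kh(1/z).$$

This polynomial has degree at most $M$. On the unit circle $|z^kh(1/z)|=|h(z)|$, so

$$(1-|\gamma|)^2\,r\le|\tilde h|^2\le(1+|\gamma|)^2\,r.$$

Also, $|\tilde h|^2$ is a polynomial in $q$ of degree at most $M$. Let $\gamma_M=\sup_\delta|\gamma|$. If $\gamma_M<1$, then $|\tilde h|^2/(1-|\gamma|)^2$ is the required polynomial, with

$$1+\alpha_M=\Big(\frac{1+\gamma_M}{1-\gamma_M}\Big)^2 .$$

It remains to show that $\gamma_M\le CM2^{-M}$, and that $\gamma_M<1$ for every $M\ge4$.

**The geometric mean of the risk.** The Hellinger affinity of $\mathrm{Bin}(M,q)$ and $\mathrm{Bin}(M,q')$ is $\cos^M((\varphi-\varphi')/2)$. Multiply $|q-q'|\le|\delta(y)-q|+|\delta(y)-q'|$ by the geometric mean of the two probabilities of $y$, and sum over $y$. The Cauchy–Schwarz inequality gives

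$$|q-q'|\cos^M\frac{\varphi-\varphi'}2\le\sqrt{r(q)}+\sqrt{r(q')}.$$

Split $[0,\pi]$ into $J=\lceil2\sqrt M\rceil$ equal intervals. Within one interval the affinity is at least $1-\pi^2/32>1/2$. Let $\varphi'$ minimize $r$ on that interval. Then, throughout the interval,

$$\sqrt{r(q)}\ge\frac{|q-q'|}4=\frac14\sin\frac{\varphi+\varphi'}2\,\Big|\sin\frac{\varphi-\varphi'}2\Big|\ge\frac{|\varphi-\varphi'|\sin\varphi}{8\pi}.$$

The mean of $\log\sin\varphi$ over $[0,\pi]$ is $-\log2$. The mean of $\log|\varphi-\varphi'|$ over an interval of length $\pi/J$ is at least $\log(\pi/(2eJ))$. So (5) gives $h_0\ge1/(32eJ)$, and

$$|\gamma|=|a|4^{-k}h_0^{-2}\le CM2^{-M}.$$

**Strict inequality.** If $h_k\ne0$, then $|\gamma|$ is the product of the reciprocal moduli of the zeros of $h$. Hence $|\gamma|\le1$. Equality would put all these zeros on the circle. Then $r$ would have degree $k\ge5$, with all its zeros in $[0,1]$.

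An interior zero of $r$ forces $\delta$ to be constant and $r$ to be quadratic. A zero at $0$ forces $\delta(0)=0$, so that $r(q)\ge(1-q)^Mq^2$ and its multiplicity is at most two. The same holds at $1$. So equality is impossible.

Finally, $h$ depends continuously on $\delta$, by Hurwitz's theorem, the lower bound on $h_0$ and uniqueness. The set of rules is compact, so $\gamma_M<1$. ∎

### 6.4 Proof of Lemma 3.8

**(a)** Theorem 5.2 of Lei and Rinaldo [14] states that if $N\max P_{ij}\le D$ and $D\ge\log N$, then $\|A^{(1)}-P\|\le C\sqrt D$ with probability at least $1-N^{-2}$. This norm is always at most $N$. By convexity, $E\|\bar A-P\|^2\le CN\theta$.

Let $X_{ij}=\theta\delta_{\tau_i\tau_j}$, including the diagonal, for the labeling and constants that attain $\beta_{0,d}(Q)$. Since $X$ has rank at most $d$, we have $\|\hat P_d-\bar A\|_F\le\|X-\bar A\|_F$. Expanding gives

$$\|\hat P_d-P\|_F^2-\|X-P\|_F^2\le2\langle\bar A-P,\hat P_d-X\rangle\le2\sqrt{2d}\,\|\bar A-P\|\big(\|\hat P_d-P\|_F+\|X-P\|_F\big).$$

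Hence $\|\hat P_d-P\|_F\le\|X-P\|_F+2\sqrt{2d}\,\|\bar A-P\|$. Also,

$$\|X-P\|_F^2\le\theta^2\big(N(N-1)\beta_{0,d}(Q)+N\big).$$

Take $L^2$ norms and divide by $\theta\sqrt{N(N-1)}$.

**(b) and (c)** With suprema over the feasible set, put

$$Z_1=\sup\Big|\operatorname{avg}\big(U_{ij}^{Y_{ij}}-E_{Q_{ij}}U^{y}_{ij}\big)\Big|,\qquad Z_2=\sup\operatorname{avg}\Big((\Delta_{ij}^{Y_{ij}}-Q_{ij})^2-r_M(\Delta^{\cdot}_{ij},Q_{ij})\Big).$$

We use the standard bound $E\|\Xi\|\le C\sqrt N$ for a symmetric hollow matrix whose entries above the diagonal are independent, centered and bounded by one.

The sum in $Z_1$ equals $\sum_y\langle U^y,\Xi^y\rangle$, where $\Xi^y_{ij}=1\{Y_{ij}=y\}-\Pr(Y_{ij}=y)$ for $i\neq j$. Duality of the nuclear and operator norms gives $EZ_1\le C_M\sqrt{d/N}$.

For $Z_2$, note that $x\mapsto(x-Q_{ij})^2$ is 2-Lipschitz on $[0,1]$. Symmetrization and the contraction principle [13], with independent signs $\epsilon_{ij}=\epsilon_{ji}$, give

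$$EZ_2\le4E\sup\operatorname{avg}\epsilon_{ij}\Delta_{ij}^{Y_{ij}}.$$

The same duality, with $\Xi^y_{ij}=\epsilon_{ij}1\{Y_{ij}=y\}$, gives $EZ_2\le C_M\sqrt{d/N}$.

Let $(\tilde\Delta,\tilde U)$ be the solution found by Algorithm 1, and let $(\Delta,U)$ be any feasible point. The definition of $\mathcal C$, followed by near-optimality, gives

$$\operatorname{avg}\big((\tilde P_d)_{ij}-Q_{ij}\big)^2\le\operatorname{avg}E_{Q_{ij}}\tilde U^y_{ij}+Z_2\le\operatorname{avg}E_{Q_{ij}}U^y_{ij}+2Z_1+Z_2+\frac1N.$$

Here $E_{Q_{ij}}$ acts only on the index $y$.

Choose $\Delta^y_{ij}=\delta_{\tau_i\tau_j}(y)$ from the relevant block oracle, and $U^y_{ij}=u_{\tau_i\tau_j}(y)$ from Lemma 3.7. These matrices have rank at most $d$ and entries bounded by $L_M$, so they are feasible. Lemma 3.7 bounds the first term on the right, and taking expectations proves both claims. ∎

### 6.5 Proofs of Theorems 3.1 and 3.2 and Corollary 3.4

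Take a template contained in $\mathcal H$ and a proportion vector $\rho$. Draw independent labels from $\rho$ and reveal them. Then draw the entries of $Q$ independently from priors on the sets $S_{\tau_i\tau_j}$. Given the labels, the posterior of $Q_{ij}$ depends only on $Y_{ij}$.

For dense graphs, least favorable priors give

$$R_N(\mathcal H)\ge V_M(\mathcal H)\qquad(M\ge1). \tag{6}$$

For sparse graphs, put equal mass on the two extreme points of each set. The risk of a rule is at least $(1-M\theta)(\delta(0)-q)^2$, so

$$R_N(\mathcal H)\ge(1-M\theta)V_0(\mathcal H). \tag{7}$$

Part (a) of each theorem now follows from Lemmas 3.5 and 3.8. Part (b) follows from Lemmas 3.6 and 3.8.

For the corollary, $r_m(S)=0$ exactly when $S$ is a single point, or when $m\ge1$ and $S=\{0,1\}$. So $V_0=0$ exactly when no pair is shattered, and $V_M=0$ exactly when no pair other than $\{0,1\}$ is shattered. These conditions coincide if the entries are bounded away from $1$. Necessity follows from (6) and (7). Sufficiency follows from Lemma 3.5 with Lemma 3.8(a) or (c). ∎

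### 6.6 Proof of Theorem 3.3

**(a)** The classical rule $\delta^*(y)=(y+\sqrt M/2)/(M+\sqrt M)$ has constant risk $r^*$, and is Bayes for $G^*=\mathrm{Beta}(\sqrt M/2,\sqrt M/2)$.

Consider the compact convex set of priors with the same first $M$ moments as $G^*$. Choose extreme points $G_-$ and $G_+$ that minimize and maximize moment $M+1$. Each has at most $M+1$ atoms. Moment $M+1$ of $G^*$ lies strictly between theirs. To see this, multiply the density of $G^*$ by one plus or minus a small multiple of its orthogonal polynomial of degree $M+1$.

Let $S_\pm$ be the support of $G_\pm$, and let $\mathcal H^\pm$ contain all patterns with entries in $S_\pm$. Then $R_N(\mathcal H^\pm)=r_M(S_\pm)\le r^*$.

Suppose that $r_M(S_+)=r^*$. Then $\delta^*$ is Bayes for a least favorable prior $G$ on $S_+$. With $w_y=\int q^y(1-q)^{M+1-y}\,dG$, the first-order conditions read

$$\delta^*(y)\,w_y=(1-\delta^*(y))\,w_{y+1},\qquad 0\le y\le M.$$

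Together with $\sum_y\binom{M+1}yw_y=1$, they force $G$ to share its first $M+1$ moments with $G^*$. But a law on at most $M+1$ given points is determined by its first $M$ moments. So $G=G_+$, a contradiction. The same argument applies to $S_-$.

Choose $\omega\in(0,1)$ so that $G_\omega=\omega G_++(1-\omega)G_-$ shares its first $M+1$ moments with $G^*$. Then $b_M(G_\omega)=r^*$. Draw all entries of $Q$ independently from $G_+$ with probability $\omega$, and all from $G_-$ otherwise.

The data have the same law in both cases. So the posterior of $Q_{ij}$ is its posterior given $Y_{ij}$ under $G_\omega$, and every estimator has average MSE at least $r^*$. For $M=1$ we have $S_-=\{1/2\}$ and $S_+=\{0,1\}$, whose minimax risks are zero.

**(b)** Choose $\eta>0$ with $(1-3\eta)(1+\varepsilon)>1$, and put $T=\lceil3\log_2n\rceil$. Divide the vertices into three classes:

- $\lfloor\eta N\rfloor$ *markers*, split as evenly as possible among types $1,\dots,T$;
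- $\lfloor\eta N\rfloor$ *hidden* vertices, all with the label $0\in\{0,1\}^T$;
- the remaining *landmarks*, split as evenly as possible among the nonzero labels in $\{0,1\}^T$.

Define a random pattern by the following table. All random choices are independent, and the $\xi_{i\ell}$ follow a capacity-achieving prior.

| Pair | Entry |
|---|---|
| markers of types $s$ and $t$ | $1\{s+t>T\}$ |
| marker of type $s$, and a non-marker | bit $s$ of the non-marker's label |
| two landmarks | $1/2$ |
| hidden vertex $i$, and a landmark with label $\ell$ | $\xi_{i\ell}$ |
| two hidden vertices | uniform on $[0,1]$ |

The uniform prior has Bayes risk $1/(6(M+2))$. By the last row, every estimator has average MSE at least $(\eta^2-o(1))/(6(M+2))$.

We show that $EO_n(Q)\to0$. The probabilities below include the choice of $Q$. With probability $1-o(1)$, the oracle's sample contains at least three markers of each type, and at least $(1-3\eta)n$ landmarks, all with distinct labels.

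Call two sampled vertices *twins* if they have the same counts to all other sampled vertices. A non-marker has independent counts to the other landmarks, with a fixed nondegenerate law. So it is a twin of any given vertex with probability at most $e^{-cn}$, for some $c>0$ depending only on $M$ and $\eta$. With probability $1-o(1)$, no non-marker has a twin.

Two markers are twins exactly when their types agree. The class of type $s$ is joined to exactly $s$ classes, counting itself if it is a clique. The oracle can therefore recognize the markers and their types, and read off every label.

The counts from a hidden vertex $i$ to the landmarks are the output of the binomial channel on the random codeword $(\xi_{i\ell})_\ell$. There are at most $N$ codewords, of length at least $(1-3\eta)n$. The rate is thus below $\kappa_M$ by a fixed amount. By Shannon's random coding theorem [7], the oracle identifies any one sampled hidden vertex with probability $1-o(1)$.

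An entry of $Q$ is determined by the types, labels or identities of its two endpoints. Hence $EO_n(Q)\to0$.

Clipping the estimator to $[0,1]$ does not increase its MSE and bounds it by one. Markov's inequality now gives realizations $Q_N$ with $O_n(Q_N)\to0$ and, eventually, MSE at least $\eta^2/(7(M+2))$.

**(c)** By the prior with independent uniform entries, every estimator has MSE at least $1/(6(M+2))$ at some pattern $Q_N$. Let $\mathcal H^{(N)}$ consist of the relabeled induced patterns of $Q_N$, together with the zero patterns of all sizes. It has at most $N^n+1$ members on $n$ vertices.

If the true member is $Q$, the least squares estimate $\check Q$ over this finite set satisfies

$$\|\check Q-Q\|_F\le2\max_{Q'\ne Q}\frac{|\langle\bar A-Q,Q'-Q\rangle|}{\|Q'-Q\|_F}.$$

Hoeffding's inequality and a union bound give $E\|\check Q-Q\|_F^2\le Cn\log N$. Hence $R_n(\mathcal H^{(N)})\le C\log N/n\to0$. ∎
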